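# Directed Network Design with Demands That Are Supermodular Only on Large Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a minimum cost subgraph of a *directed* graph in which at least $f(S)$ arcs leave every vertex set $S$. Melkonian and Tardos gave a 2-approximation algorithm for crossing supermodular $f$. They left open the requirement $f(S)=\min(|S|,k,|V\setminus S|)$, which lies outside that class. We determine the approximability of this problem for fixed $k$, up to an absolute constant factor. There is a polynomial time $O(k^2)$-approximation algorithm, and for $k\ge4$ it is NP-hard to achieve any constant ratio below $\lfloor (k-1)^2/4\rfloor$.

The algorithm applies much more generally. Suppose that $f$ takes values in $\{0,\dots,k\}$ and satisfies the supermodular inequality for those pairs of sets that share more than $q$ vertices and jointly miss more than $q$ vertices. For fixed $q,k\ge1$ we obtain the ratio $O(q(q+k)\log(k+1))$ in polynomial time. The logarithm disappears if $f$ is constant on the cuts with more than $q$ vertices on each side.

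**Keywords:** Directed network design; Supermodular functions; Primal-dual algorithms; Integrality gaps; Hardness of approximation.

## 1 Introduction

Let $G=(V,E)$ be a directed graph on $n$ vertices with arc costs $c_e\ge0$. Parallel arcs are allowed. Let $f$ be a nonnegative integer function on the subsets of $V$ with $f(\emptyset)=f(V)=0$. We are interested in the integer program

$$\text{minimize }\sum_{e\in E}c_ex_e \tag{1}$$

subject to

$$\begin{aligned} x(\delta(S))&\ge f(S), &&\text{for each } S\subseteq V,\\ x_e&\in\{0,1\}, &&\text{for each } e\in E.\end{aligned}$$

Here $\delta(S)$ is the set of arcs leaving $S$, and $x(F)=\sum_{e\in F}x_e$. We assume that (1) is feasible. The optimum of its LP relaxation, in which $0\le x_e\le1$, is denoted by $\tau$.

The general results on this problem rest on the inequality

$$f(A)+f(B)\le f(A\cap B)+f(A\cup B). \tag{2}$$

If (2) holds whenever $A\cap B\ne\emptyset$, the problem can be solved exactly, as shown by Frank [5]. If it holds whenever $A\cap B\neq\emptyset$ and $A\cup B\ne V$, then $f$ is *crossing supermodular*. For such functions Melkonian and Tardos [17] obtained a 2-approximation, extending the algorithms for strong connectivity [7] and for $k$-arc-connectivity [14]. They also carried Jain's iterative rounding [13] over to this class, with ratio 4. Gabow [8] improved that analysis to 3 and showed it to be tight. For strong connectivity, Hajiaghayi and Yun [12] have recently obtained a ratio slightly below 2.

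At the end of their paper, Melkonian and Tardos ask whether such techniques reach further, and they single out the function

$$f_k(S)=\min(|S|,\,k,\,|V\setminus S|).$$

By the max-flow min-cut theorem, a subgraph meets this requirement exactly when any $j\le k$ vertices can be joined to any $j$ other vertices by $j$ arc-disjoint paths with distinct starts and distinct ends. The network thus has no bottleneck between large groups of vertices, yet an individual vertex need not have high degree. For $k\ge2$ and large $n$, two sets of size $k$ with one common vertex violate (2). We know of no earlier approximation ratio independent of $n$ for any $k\ge2$.

In directed graphs, giving up supermodularity can be very expensive. For instance, the $k$-connected directed Steiner tree problem is hard to approximate within a factor exponential in $k$ unless NP = ZPP [16], and it contains Set Cover already for $k=1$. In undirected graphs there are positive results for some requirements that are not weakly supermodular, such as the cut-relative requirements studied by Kumar, Nan and Swamy [15].

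In this paper we show that bounded requirements remain approximable when (2) fails only because of small sets. Call $f$ *$q$-crossing supermodular* if (2) holds whenever

$$|A\cap B|>q\quad\text{and}\quad |V\setminus(A\cup B)|>q.$$

For $q=0$ this is crossing supermodularity. Call a set $S$ *essential* if $q<|S|<n-q$, and call $f$ *flat* if it is constant on the essential sets. Every flat function is $q$-crossing supermodular, whatever its other values are. The function $f_k$ is flat for $q=k$. So is $k$-arc-connectivity, for any $q$, after arbitrary reductions of the demands on cuts that have a side of at most $q$ vertices.

There are two main results. The first is an algorithm for $q$-crossing supermodular functions with values in $\{0,\dots,k\}$, which runs in polynomial time for fixed $q,k\ge1$. Its ratio is $O(q(q+k)\log(k+1))$ in general and $O(q(q+k))$ for flat functions. In particular, it is $O(k^2)$ for $f_k$. The second result is that, for every fixed $k\ge4$, any constant ratio below $\lfloor(k-1)^2/4\rfloor$ for $f_k$ is NP-hard to achieve. We also show that the integrality gap for $f_k$ is $\Theta(k^2)$, that residual LP optima need not have a large variable, and that the degree of the running time must grow with $k$ unless FPT = W[1].

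Several of our tools come from earlier work. Treating small sets first, so that uncrossing becomes possible, is a strategy used for node connectivity by Cheriyan and Végh [3] and by Belgi and Nutov [1]. Lowering the largest deficiency one unit at a time is due to Goemans et al. [10]. Our primal-dual procedure modifies Frank's two-phase algorithm for intersecting families [5, 6]. The new difficulty is that even very large sets may share a few vertices, so one arc may leave many sets that cannot be uncrossed. The main step of the analysis is a structural lemma that limits this sharing.

Section 2 states the main theorem and outlines its proof. Section 3 deals with small sets, and Section 4 gives the primal-dual algorithm for large sets. In Section 5 we prove the structural lemma and complete the analysis. Section 6 contains the lower bounds, and Section 7 lists some open questions.

## 2 The Main Theorem

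**Theorem 1** *Fix integers $q,k\ge1$. Let $f:2^V\to\{0,\dots,k\}$ be $q$-crossing supermodular and given by a value oracle. There is a deterministic polynomial time algorithm that finds a solution of (1) of cost $O(q(q+k)\log(k+1))\,\tau$. If $f$ is flat, the cost is $O(q(q+k))\,\tau$. In particular, for $f=f_k$ the cost is $O(k^2)\,\tau$. The constants in these bounds are absolute.*

For $H\subseteq E$ let $d_H(S)=|H\cap\delta(S)|$. We call $g_H(S)=f(S)-d_H(S)$ the *deficiency* of $S$, and we say that $S$ is *deficient* if $g_H(S)>0$. Since $d_H$ is submodular, $g_H$ is $q$-crossing supermodular. Every feasible solution $x$ of the relaxation satisfies

$$x(\delta(S)\setminus H)\ge g_H(S). \tag{3}$$

The *reverse instance* is obtained by reversing all arcs and replacing $f(S)$ by $f(V\setminus S)$. It has the same feasible solutions and satisfies the same hypotheses.

Let $X$ and $Y$ be disjoint sets with more than $q$ vertices each. On the interval $\{S:X\subseteq S\subseteq V\setminus Y\}$, the functions $g_H(S)$ and $f(S)-x(\delta(S))$, for $x\geq0$, are supermodular. Their smallest maximizers there can be found in polynomial time [11]. By trying all pairs $X,Y$ of size $q+1$, and all sets that are not essential, we can separate over the relaxation and hence solve it.

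Fix an optimal solution $x$. By shifting value to cheaper arcs, we may assume that each class of parallel arcs contains at most one fractional arc. Write $\tau_v=\sum_{e\in\delta(v)}c_ex_e$, so that $\sum_v\tau_v=\tau$. Throughout the proof let

$$s=32q(q+k).$$

The proof of Theorem 1 has the following steps.

- We satisfy every cut that has a side of at most $s$ vertices. Rounding by a threshold would lose a factor of order $s^2$. Random sampling lets us use such rounding only rarely.
- We split the sets of largest deficiency into a few families. Each family is closed under union and intersection of members that share more than $q$ vertices.
- We cover each family by a primal-dual procedure. Its variables obey the dual constraints only along chains of sets, so they need not form a feasible dual solution.
- We show that their sum is nevertheless $O(k)\,\tau$. This uses the first step in an essential way.

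## 3 Covering the Small Sets

We begin by rounding the arcs that leave a single vertex.

**Lemma 1** *For a vertex $v$ and positive integers $\lambda,Q$, we can find a set $F_v(\lambda,Q)\subseteq\delta(v)$ of cost at most $2\lambda Q\tau_v$ such that either its arcs have at least $Q$ distinct heads, or $x(\delta(v)\setminus F_v(\lambda,Q))<1/\lambda$.*

**Proof:** Let $\theta=1/(2\lambda Q)$. Take all arcs of $\delta(v)$ with $x_e\ge\theta$. Each costs at most $2\lambda Q\,c_ex_e$. The set $F$ of arcs of $\delta(v)$ with $0<x_e<\theta$ has distinct heads. If $x(F)<1/\lambda$, we are done.

Otherwise $|F|>2Q$, and we also take the $Q$ cheapest arcs of $F$. Let $\gamma$ be the largest of their costs. The other arcs of $F$ cost at least $\gamma$ each and have total value at least $1/\lambda-Q\theta=1/(2\lambda)$. Hence $Q\gamma\le2\lambda Q\sum_{e\in F}c_ex_e$. □

Let $H_0$ be the union of the sets $F_v(4q,2q+2k)$ over all $v$, together with the corresponding sets of the reverse instance. Then $c(H_0)\le s\tau$.

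**Lemma 2** *Let $H\supseteq H_0$.*

*(a) If $d_H(A)<k$, $d_H(B)<k$ and $|A\cap B|\le2q$, then every $v\in A\cap B$ has $x(\delta(v)\setminus H)<1/(4q)$.*

*(b) A deficient set has more than $2q$ vertices, and so does its complement.*

**Proof:** If (a) fails for $v$, then $v$ has at least $2q+2k$ out-neighbors in $H$. Fewer than $k$ of them lie outside $A$, and fewer than $k$ lie outside $B$. This gives $|A\cap B|>2q$, a contradiction.

If $S$ is deficient and $|S|\le2q$, then (a) with $A=B=S$ gives $x(\delta(S)\setminus H)\le1/2$, contrary to (3). The claim about the complement follows from the reverse instance. □

Next we isolate the vertices whose addition can raise the requirement of a small essential set. Let $W$ consist of the vertices $v$ for which there is a set $X_v\not\ni v$ such that $|X_v|<s$, both $X_v$ and $X_v\cup\{v\}$ are essential, and $f(X_v\cup\{v\})>f(X_v)$. If $f$ is flat, then $W=\emptyset$.

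**Lemma 3** $|W|\le(k+2)s$.

**Proof:** Suppose not. Then $n>(k+1)s+q$. In a random order of $V$, each $v\in W$ comes after all of $X_v$ with probability at least $1/s$. So some order has $k+1$ such vertices, say $v_1,\dots,v_{k+1}$ in this order.

Let $U=\bigcup_i(X_{v_i}\cup\{v_i\})$, and let $U_i=U\setminus\{v_{i+1},\dots,v_{k+1}\}$ for $0\le i\le k+1$. Then $|V\setminus U|>q$. For $i\geq 1$, the sets $U_{i-1}$ and $X_{v_i}\cup\{v_i\}$ have intersection $X_{v_i}$ and union $U_i$. So (2) gives $f(U_i)\ge f(U_{i-1})+1$. It follows that $f(U)\ge k+1$, a contradiction. □

Let $\omega$ be the number of subsets of $W$ with at most $s$ elements. Then $\omega\le(3(k+2))^s$, and $\omega=1$ if $f$ is flat. Put

$$L=8(s+k)+4\lceil\log_2\omega\rceil .$$

Let $R$ contain each arc $e$ independently with probability $\min(1,Lx_e)$. For $I\subseteq V$ define

$$H(I)=H_0\cup R\cup\bigcup_{u\in I}F_u(2s,s+k).$$

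For $|S|\le s$, $v\in S$ and $I\subseteq S$, let $\mathcal E(v,S,I)$ be the event that both of the following hold:

(i) every vertex of $S$ can be reached from $\{v\}\cup(S\cap W)$ using arcs of $H(I)$ with both ends in $S$;

(ii) $S$ is deficient for $H(I)$.

Let $I^*$ be the set of vertices $v$ for which some event $\mathcal E(v,S,I)$ occurs.

**Lemma 4** *For every outcome of $R$, no set of at most $s$ vertices is deficient for $H(I^*)$.*

**Proof:** Write $H=H(I^*)$, and suppose that $S$ is an inclusion-minimal deficient set with $|S|\le s$. By Lemma 2, $2q<|S|<n-2q$.

Call $X\subseteq S$ *stable* if it contains $S\cap W$ and no arc of $H$ goes from $X$ to $S\setminus X$. A stable set has $d_H(X)\le d_H(S)<k$. If also $|X|>q$, then $f(X)\ge f(S)$, because we can pass from $X$ to $S$ through essential sets by adding vertices outside $W$ one at a time. In that case $X$ is deficient, and so $X=S$.

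Thus every stable proper subset of $S$ has at most $q$ vertices. The union of two of them is stable and has at most $2q$ vertices, so it is again a proper subset. Let $D$ be the union of all stable proper subsets, with $D=\emptyset$ if there are none. Then $|D|\le q$ and $d_H(D)<k$. By Lemma 2(a), each $v\in D$ has $x(\delta(v)\setminus H)<1/(4q)$.

Now let $v\in S\setminus D$. The vertices reachable inside $S$ from $\{v\}\cup(S\cap W)$ form a stable set, which must be $S$. The sets $H$ and $H(I^*\cap S)$ have the same arcs with tails in $S$. Hence $\mathcal E(v,S,I^*\cap S)$ occurs, and $v\in I^*$. The set $F_v(2s,s+k)\subseteq H$ cannot have $s+k$ distinct heads, since $d_H(S)<k$. Therefore $x(\delta(v)\setminus H)<1/(2s)$.

Summing over $S$ gives $x(\delta(S)\setminus H)\le 1/4+1/2$, contrary to (3). □

The next lemma shows that a vertex is very unlikely to lie in $I^*$. The number of candidate sets $S$ grows with $n$, so we compare the events with disjoint outcomes of a second experiment. The device is a variant of random separation [2].

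**Lemma 5** *For every vertex $v$ we have $\sum_{S,I}\Pr[\mathcal E(v,S,I)]\le 0.55^{\,s+k}$.*

**Proof:** Fix $S$ and $I$. Conditions (i) and (ii) depend on disjoint sets of arcs, so they are independent. Let $p_e=\Pr[e\in H(I)]$, which equals $1$ or $Lx_e$.

Suppose that (ii) has positive probability. Then $S$ is deficient for the set of arcs with $p_e=1$, so (3) gives $\sum_{e\in\delta(S)}p_e\ge L$. Write $d=d_{H(I)}(S)$. Using $1-3p/4\le(1-p/2)(1-p/4)$, we get

$$\Pr[\text{(ii)}]\le4^k\,\mathbb E[4^{-d}]=4^k\prod_{e\in\delta(S)}\Big(1-\frac{3p_e}4\Big)\le4^k\exp(-L/4)\prod_{e\in\delta(S)}\Big(1-\frac{p_e}2\Big). \tag{4}$$

The resulting bound is trivial if (ii) has probability zero.

Now consider the following experiment, which does not depend on $S$ or $I$. Draw $R$. Independently draw a uniformly random set $I'\subseteq V$, and a uniformly random set $W'$ among the $\omega$ subsets of $W$ of size at most $s$. Delete each arc of $H(I')$ independently with probability $1/2$. Let $S'$ be the set reachable from $\{v\}\cup W'$ by the remaining arcs.

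We get $(S',I'\cap S')=(S,I)$ whenever all of the following happen:

- $W'=S\cap W$ and $I'\cap S=I$;
- (i) holds, and the arcs of a forest witnessing it, at most $s$ in number, all remain;
- no arc of $\delta(S)$ is present after the deletions.

Hence

$$\Pr[(S',I'\cap S')=(S,I)]\ge\omega^{-1}4^{-s}\Pr[\text{(i)}]\prod_{e\in\delta(S)}\Big(1-\frac{p_e}2\Big).$$

Together with (4), this bounds $\Pr[\mathcal E(v,S,I)]$ by $\omega\,4^{s+k}\exp(-L/4)$ times the probability of the outcome $(S,I)$. The probabilities of the outcomes sum to at most 1. Finally, $\omega\,4^{s+k}\exp(-L/4)\le(4\exp(-2))^{s+k}\le0.55^{\,s+k}$. □

**Lemma 6** *We can find in deterministic polynomial time a set $H_1\supseteq H_0$ such that every deficient set $S$ has $s<|S|<n-s$. Its cost is $O(s\log(k+1))\,\tau$, and it is $O(s)\,\tau$ if $f$ is flat.*

**Proof:** The cost of $H(I^*)\setminus H_0$ is at most

$$\Phi=c(R)+4s(s+k)\sum_v\tau_v\sum_{S,I}\mathbf 1[\mathcal E(v,S,I)].$$

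Since $s\ge64$, Lemma 5 gives $\mathbb E[\Phi]\le(L+1)\tau$.

The expectation of $\Phi$ can be computed in polynomial time, even after the decisions on some arcs have been fixed. Indeed, $s$ is a constant, so $W$ and all triples $(v,S,I)$ can be enumerated. Condition (i) depends only on which ordered pairs of vertices of $S$ are joined, and these are at most $s^2$ independent events. Condition (ii) concerns a sum of independent 0–1 variables. The method of conditional expectations therefore finds a set $R$ with $\Phi\le(L+1)\tau$.

We do the same in the reverse instance, and let $H_1$ be the union of the two sets $H(I^*)$. Lemma 4 and the bound on $\omega$ give the claim. □

## 4 The Primal-Dual Algorithm for the Large Sets

The remaining sets are treated in phases $\Delta=k,k-1,\dots,1$. At the start of phase $\Delta$ we have a set $H\supseteq H_1$ with $g_H(S)\le\Delta$ for all $S$. Call $S$ *critical* if $g_H(S)=\Delta$. The task of the phase is to add a new arc leaving each critical set. A critical set has $d_H(S)<k$ and $s<|S|<n-s$.

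We say that two sets *overlap* if they have more than $q$ common vertices. If two critical sets overlap and their union misses more than $q$ vertices, then their intersection and union are critical. This follows from (2) for $g_H$.

**Lemma 7** *If critical sets exist, we can find sets $Y_0,\dots,Y_q$ of size $q+1$ such that every critical set contains some $Y_i$ or is disjoint from some $Y_i$.*

**Proof:** Let $Z$ have the least size among the critical sets and their complements. It can be found by maximizing the deficiency over the intervals of Section 2, in the given instance and in its reverse. The claim is invariant under reversal, so assume that $V\setminus Z$ is critical. Since $|Z|>s\ge(q+1)^2$, we can choose the $Y_i$ as disjoint subsets of $Z$.

Let $S$ be critical. If $|Z\setminus S|\le q$, then $S$ contains some $Y_i$. Otherwise $|S|\ge|Z|$ gives $|S\setminus Z|\ge|Z\setminus S|>q$. Then $S\cup(V\setminus Z)$ is critical. Its complement is $Z\setminus S$, so the choice of $Z$ forces $S\cap Z=\emptyset$. □

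The critical sets containing $Y_i$ correspond to the critical sets of the reverse instance that avoid $Y_i$. It is therefore enough to cover, for one set $Y$ of size $q+1$, the family

$$\mathcal F=\{S: S\text{ is critical and } S\cap Y=\emptyset\}.$$

If $A,B\in\mathcal F$ overlap, then:

**(F1)** $A\cap B$ and $A\cup B$ belong to $\mathcal F$.

**(F2)** Any $C\in\mathcal F$ that overlaps $A\cup B$ overlaps $A$ or $B$.

The second property holds because $C\cap(A\cup B)$ belongs to $\mathcal F$, and so has more than $2q$ vertices.

The algorithm builds a family $\mathcal L\subseteq\mathcal F$. Each member $B$ receives a weight $y_B$, an arc $e_B\in\delta(B)\setminus H$ with head $h_B$, and a chain $P_B$ of members. The weight $y(\mathcal C)$ of a subfamily $\mathcal C$ is the sum of the weights of its members. A set $S\in\mathcal F$ is *closed* if $B\cup\{h_B\}\subseteq S$ for every current member $B$ that overlaps $S$.

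**Algorithm 1** *Chain Primal-Dual*

1. *Start with $\mathcal L=\emptyset$.*
2. *While a closed set exists, choose an inclusion-minimal closed set $S$ and do the following.*
   - *For $e\in\delta(S)\setminus H$, let $\ell(e)$ be the largest weight of a chain, possibly empty, of members that contain the tail of $e$ and are contained in $S$.*
   - *Let $e_S$ minimize $c_e-\ell(e)$, and let $y_S$ be the minimum.*
   - *Let $P_S$ consist of $S$ and an inclusion-maximal chain attaining $\ell(e_S)$. Add $S$ to $\mathcal L$.*
3. *Scan $\mathcal L$ in the reverse order of insertion. Select $B$ unless it lies in $P_{B'}$ for an already selected $B'$. Return the set $J$ of arcs $e_B$ with $B$ selected.*

By (3), the set $\delta(S)\setminus H$ in Step 2 is not empty. Induction on the iterations shows that all weights are nonnegative and that

$$y(\mathcal C)\le c_e\quad\text{whenever }\mathcal C\subseteq\mathcal L\text{ is a chain and } e\notin H\text{ leaves all its members.} \tag{5}$$

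When $S$ is inserted, every earlier member that overlaps it is a proper subset of it. So two members are nested or do not overlap, and subsets are inserted before their supersets. It follows that $\mathcal L$ is a forest under inclusion, in which the *children* of a member are the maximal members properly contained in it. Distinct children may share up to $q$ vertices.

The members containing a given set of $q+1$ vertices form a chain, so $|\mathcal L|\le n^{q+2}$. To find a minimal closed set, start from each set $X$ of size $q+1$ and alternate two operations. First replace $X$ by the smallest set of $\mathcal F$ containing it, giving up if there is none. Then add $B\cup\{h_B\}$ for every member $B$ that overlaps $X$. The set $X$ stays inside every closed set containing its initial value, so it stabilizes at the smallest one if one exists. We take a smallest result. Thus Algorithm 1 runs in polynomial time.

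**Lemma 8** *We have $c(J)\le y(\mathcal L)$, and every set of $\mathcal F$ is left by an arc of $J$.*

**Proof:** By maximality, $P_B$ is a path of the forest that descends from $B$. All its members contain the tail of $e_B$, and no child of its lowest member does. If two such paths meet, the top of one lies on the other. So the paths of the selected members partition $\mathcal L$. Since $c_{e_B}=y(P_B)$, the cost bound follows.

Suppose that no arc of $J$ leaves $S\in\mathcal F$. For $B\in\mathcal L$, let $u_B$ be the tail of $e_{B'}$, where $B'$ is the selected member with $B\in P_{B'}$. We show by induction up the forest that

$$u_B\in S\quad\text{for every member $B$ that overlaps } S. \tag{6}$$

Let $B$ overlap $S$, and let $B_1,\dots,B_r$ be its children that overlap $S$, where possibly $r=0$. If one of them lies on the same selected path as $B$, then (6) follows by induction.

Otherwise every $B_i$ is selected. By induction the tail of $e_{B_i}$ is in $S$, and therefore so is its head. This head is also in $B$, because $B$ was closed when it was inserted. By (F1), the set

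$$S'=(S\cap B)\cup B_1\cup\dots\cup B_r$$

belongs to $\mathcal F$. By repeated use of (F2), the only children of $B$ that overlap $S'$ are $B_1,\dots,B_r$.

We claim that $S'$ was closed when $B$ was chosen. An earlier member $C$ that overlaps $S'$ is a proper subset of $B$. It lies in a child of $B$, which overlaps $S'$ and so is some $B_i$. If $C=B_i$, then $h_C\in S\cap B$. If $C\subsetneq B_i$, then $h_C\in B_i$, because $B_i$ was closed. In both cases $C\cup\{h_C\}\subseteq S'$, as claimed.

The minimality of $B$ gives $S'=B$. So all children of $B$ are among the $B_i$, and $B$ is the lowest member of its selected path. No child of $B$ then contains $u_B$. As $u_B\in B=S'$, we get $u_B\in S$. This proves (6).

Finally, let $B_1,\dots,B_r$ be the roots of the forest that overlap $S$. They are selected, so by (6) the heads of their arcs lie in $S$. The same argument as for $S'$ shows that $S\cup B_1\cup\dots\cup B_r$ is closed at the end of Step 2. This contradicts the termination of that step. □

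## 5 The Structural Property of the Critical Sets

It remains to bound $y(\mathcal L)$. If incomparable members were disjoint, then (3) and (5) would give $y(\mathcal L)\le\tau/\Delta$. In our case a vertex can lie in many incomparable members. We will show that a good share of the weight lies on members that have few shared vertices.

The reason is the following. If a critical set meets a set $U\subseteq V\setminus Y$ in more than $q$ but at most $s$ vertices, then adding it to $U$ raises the deficiency of $U$. Since deficiencies are bounded, this cannot happen often.

**Lemma 9** *Let $A_1,\dots,A_p$ be a sequence of sets of $\mathcal F$ in which at most $N$ terms contain no earlier term. Let $\mathcal B\subseteq\mathcal F$ be a family in which no two sets overlap. Suppose that for each $B\in\mathcal B$ there is an index $i$ such that $B$ overlaps $A_1\cup\dots\cup A_i$ but none of $A_1,\dots,A_i$. Then $|\mathcal B|\le4kN/\Delta$.*

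**Proof:** We use induction on $|\mathcal B|$. We may assume that $\mathcal B\ne\emptyset$, and hence $N\ge1$. Let $i(B)$ be the least index $i$ for which $B$ overlaps $A_1\cup\dots\cup A_i$. Then $B$ has at most $2q$ vertices in that union.

We grow a set $U$, starting from $U=\emptyset$. For $i=1,\dots,p$, first add $A_i$ to $U$. Then examine the sets $B$ with $i(B)=i$ one at a time. If $|B\cap U|\le s$, add $B$ to $U$. Otherwise skip it. Let $\mathcal B_1$ be the family of added sets $B$, and $\mathcal B_2$ the family of skipped ones. The first set examined is added, so $|\mathcal B_2|<|\mathcal B|$.

All these sets avoid $Y$, so (2) for $g_H$ applies to $U$ and any set of $\mathcal F$ that overlaps it. There are three kinds of additions.

*Case 1: $A_i$ contains an earlier term.* Then $A_i$ overlaps $U$, and

$$g_H(U\cup A_i)\ge g_H(U)+\Delta-g_H(U\cap A_i)\ge g_H(U).$$

*Case 2: $A_i$ contains no earlier term.* Since $0\le f\le k$,

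$$g_H(U\cup A_i)\ge-d_H(U)-d_H(A_i)\ge g_H(U)-(2k-\Delta).$$

*Case 3: a set $B\in\mathcal B_1$ is added.* Here $q<|B\cap U|\le s$, so $g_H(B\cap U)\le0$ by Lemma 6. Hence

$$g_H(U\cup B)\ge g_H(U)+\Delta.$$

The deficiency of $U$ starts at 0 and is at most $\Delta$ at the end. Thus $\Delta|\mathcal B_1|-N(2k-\Delta)\le\Delta$, which gives

$$|\mathcal B_1|\le2kN/\Delta. \tag{7}$$

We next bound the number of skipped sets. Form a random family $\mathcal A$ by keeping each set of $\mathcal B_1$ independently with probability $1/(8k)$.

A set $B\in\mathcal B_2$ has more than $s-2q\ge32kq$ vertices in sets of $\mathcal B_1$. Assign each of these vertices to one set of $\mathcal B_1$ containing it. No set receives more than $q$ of them. Let $X$ count the vertices assigned to sets of $\mathcal A$. Its mean $\mu$ is at least $4q$, and its variance is at most $q\mu$. By Chebyshev's inequality,

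$$\Pr[X\le q]\le\frac{q\mu}{(\mu-q)^2}\le\frac49 .$$

So in expectation at least half of the sets of $\mathcal B_2$ overlap the union of $\mathcal A$. None of them overlaps a single set of $\mathcal A$. The induction hypothesis, applied to $\mathcal A$ in any order, shows that their number is always at most $4k|\mathcal A|$. Taking expectations gives $|\mathcal B_2|/2\le|\mathcal B_1|/2$. Together with (7), this proves the lemma. □

**Lemma 10** $y(\mathcal L)\le68k\tau/\Delta^2$.

**Proof:** Repeatedly remove from the forest $\mathcal L$ a root-to-leaf path of largest weight, until only weight zero is left. This gives paths $\Pi_1,\Pi_2,\dots$ with positive weights $w_1\ge w_2\ge\cdots$, whose sum is $y(\mathcal L)$. Let $\Pi_j'$ be the shortest part of $\Pi_j$ that starts at its leaf and has weight at least $w_j/2$. Let $T_j$ be the top member of $\Pi_j'$.

For $i<j$ we have two facts.

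(a) No member of $\Pi_i$ is contained in $T_j$. Indeed, each removal leaves only entire subtrees.

(b) If $T_j\subseteq T_i$, then $w_j<w_i/2$. In this case $\Pi_j$ lies strictly below $T_i$. By the choice of $\Pi_i$, its weight is at most that of the part of $\Pi_i$ strictly below $T_i$.

Process the indices in increasing order. Call a vertex of $T_j$ a *guest* of $j$ if, for some accepted $i<j$, it lies in a member of $\Pi_i'$ that does not overlap $T_j$. *Accept* $j$ if it has at most $2q$ guests, and *reject* it otherwise. Let $w_{\rm acc}$ and $w_{\rm rej}$ be the sums of $w_j$ over the accepted and the rejected indices.

*The accepted paths.* For an accepted $j$ and $B\in\Pi_j'$, let $\delta^*(B)$ consist of the arcs of $\delta(B)\setminus H$ whose tails are not guests of $j$. A guest lies in two critical sets that do not overlap, so Lemma 2(a) applies to it. With (3), this gives

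$$x(\delta^*(B))\ge\Delta-\frac{2q}{4q}\ge\frac\Delta2 .$$

For a fixed arc $e$, the sets $B$ with $e\in\delta^*(B)$ form a chain. To see this, take two such sets $B\in\Pi_i'$ and $B'\in\Pi_j'$ with $i<j$. The tail of $e$ lies in $B\cap T_j$ and is not a guest of $j$. So $B$ overlaps $T_j$, and (a) gives $B\supseteq T_j\supseteq B'$.

Now (5) yields

$$\frac\Delta2\cdot\frac{w_{\rm acc}}2\le\sum_By_B\,x(\delta^*(B))\le\sum_ec_ex_e=\tau,$$

where $B$ runs over the members of the accepted $\Pi_j'$. Thus $w_{\rm acc}\le4\tau/\Delta$.

*The rejected paths.* For $t>0$, let $N(t)$ be the number of accepted $i$ with $w_i>t$. Let $M(t)$ be the number of rejected $j$ with $t<w_j\le2t$. By (a) and (b), no two of the corresponding $M(t)$ sets $T_j$ overlap.

Draw the forest in the plane, so that of any two incomparable members one lies to the left of the other. List in left-to-right postorder the members of the paths $\Pi_i'$ counted by $N(t)$. Apart from the $N(t)$ leaves, every term contains an earlier term. For each $T_j$, the terms to its left form a prefix of the list, and none of them overlaps $T_j$.

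Let $j$ be counted by $M(t)$. Every accepted $i<j$ has $w_i>t$, so each guest of $j$ lies in a listed member to the left or to the right of $T_j$. There are more than $2q$ guests. Hence $T_j$ overlaps the union of the listed members on one of the two sides. We apply Lemma 9 to the drawing and to its mirror image, and obtain

$$M(t)\le 8kN(t)/\Delta .$$

Integrating over $t>0$ gives $w_{\rm rej}/2\le8k\,w_{\rm acc}/\Delta$. Therefore

$$y(\mathcal L)=w_{\rm acc}+w_{\rm rej}\le\Big(1+\frac{16k}\Delta\Big)\frac{4\tau}\Delta\le\frac{68k\tau}{\Delta^2}.\qquad\square$$

We can now state the complete algorithm.

**Algorithm 2** *Covering a $q$-crossing supermodular function*

1. *Solve the LP relaxation, and let $H$ be the set $H_1$ of Lemma 6.*
2. *For $\Delta=k,\dots,1$, if critical sets exist, find $Y_0,\dots,Y_q$ by Lemma 7. Run Algorithm 1 for each $Y_i$, in the given instance and in its reverse. Then add all the returned arcs to $H$.*
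3. *Return $H$.*

**Proof of Theorem 1:** By Lemmas 7 and 8, all deficiencies are at most $\Delta-1$ after phase $\Delta$. So the output is feasible. By Lemmas 8 and 10, the arcs added in Step 2 cost at most

$$2(q+1)\sum_{\Delta=1}^k\frac{68k\tau}{\Delta^2}\le224(q+1)k\,\tau .$$

Adding the cost of $H_1$ from Lemma 6 gives the stated bounds. □

## 6 Lower Bounds

In this section $f=f_k$. We first describe a graph that expresses a simple covering problem.

We are given a set of *points*, a disjoint set $\Gamma$ of *colors*, and some *paid* arcs from points to colors. We are also given a family of *tests* $(A,C)$, where $A$ is a set of points, $C\subseteq\Gamma$, and $|A|+|C|=k-1$.

Add a complete digraph on $k+1$ new vertices, called the *hub*, and let $r$ be one of its vertices. Add another such clique for each test. Then add

- an arc from every hub vertex to every vertex outside the hub;
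- an arc from every point and every color to $r$;
- an arc from every vertex of the clique of a test $(A,C)$ to every vertex of $A\cup C$.

All arcs other than the paid arcs have cost zero and are called *free*.

**Lemma 11** *When the free arcs have value 1, the cut constraints of this graph are equivalent to the following: for every test $(A,C)$, the paid arcs from $A$ to $\Gamma\setminus C$ have total value at least 1.*

**Proof:** Let $S$ be deficient for the free arcs. Fewer than $k$ free arcs leave $S$, so it splits no clique. If it contained the hub, it would be all of $V$. So it avoids the hub.

If $S$ consisted only of points and colors, it would send $|S|$ arcs to $r$. So it contains the clique of some test $(A,C)$, and hence it contains $A\cup C$. These vertices send $k-1$ arcs to $r$. Thus $S$ contains no other point or color, and its deficiency is 1. The paid arcs leaving it are those from $A$ to $\Gamma\setminus C$.

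Conversely, the clique of a test $(A,C)$ together with $A\cup C$ has requirement $k$ and is left by $k-1$ free arcs. □

We use the construction of Dinur, Guruswami, Khot and Regev for hypergraph vertex cover. The following statement is the content of Section 4 of the arXiv version of [4]. The first case is the proof of their Lemma 4.2, and the second is their Lemma 4.3.

**Fact** [4] *Fix an integer $a\ge3$ and a sufficiently small rational $\varepsilon>0$, and let $p=1-1/(a-1-\varepsilon)$. Consider hypergraphs of the following form. There are variables $z$ with weights $\alpha_z$ summing to 1, and with label sets $\Lambda_z$ of size bounded by a constant depending on $a$ and $\varepsilon$. The vertices are the pairs $(z,X)$ with $X\subseteq\Lambda_z$, and $(z,X)$ has weight $\alpha_zp^{|X|}(1-p)^{|\Lambda_z\setminus X|}$. Each hyperedge has at most $a$ vertices. It is NP-hard to distinguish between these two cases:*

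- *Yes: there are labels $\sigma(z)\in\Lambda_z$ such that every hyperedge has a vertex $(z,X)$ with $\sigma(z)\notin X$.*
- *No: every vertex set that contains no hyperedge has weight less than $\varepsilon$.*

A direct encoding of vertex cover would give a gap linear in $k$. The colors supply a second factor of order $k$. In the Yes case a small fraction of the points buy one arc each, while in the No case almost every point must buy many arcs.

**Theorem 2** *For every fixed $k\ge4$, it is NP-hard to approximate (1) with $f=f_k$ within any constant factor smaller than $\lfloor(k-1)^2/4\rfloor$. This holds even for graphs without parallel arcs.*

**Proof:** Let $a=\lceil(k-1)/2\rceil+1$ and $b=\lfloor(k-1)/2\rfloor-1$. Then $a\ge3$, $b\ge0$ and $a+b=k-1$. Let $\Gamma=\{1,\dots,m\}$ for a large constant $m$. Take a hypergraph as in the Fact, with $\varepsilon$ small in terms of $m$, and put

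$$\rho=(1-p)\frac m{m-b}<1 .$$

The points are the pairs $(z,\varphi)$ with $\varphi:\Lambda_z\to\Gamma\cup\{0\}$. Consider the distribution on such functions in which the values are independent, each being 0 with probability $1-\rho$ and any given color with probability $\rho/m$. The weight of $(z,\varphi)$ is $\alpha_z$ times the probability of $\varphi$. Each point has a paid arc to every color, whose cost is the weight of the point. We also add $a$ dummy points that have no paid arcs.

For $C\subseteq\Gamma$ with $|C|=b$, define

$$\pi_C(z,\varphi)=\big(z,\{\lambda\in\Lambda_z:\varphi(\lambda)\in C\cup\{0\}\}\big).$$

A value lies in $C\cup\{0\}$ with probability $1-\rho(m-b)/m=p$. So the preimage of a hypergraph vertex under $\pi_C$ has the same weight as that vertex.

For every such $C$, every hyperedge, and every choice of one preimage under $\pi_C$ for each vertex of the hyperedge, we create a test $(A,C)$. Here $A$ consists of the chosen points, padded with dummy points to size $a$. The resulting instance is feasible and has polynomial size.

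In the Yes case, let the point $(z,\varphi)$ buy the arc to the color $\varphi(\sigma(z))$ if this value is not 0. The total cost is $\rho$. Every test $(A,C)$ has a point with $\varphi(\sigma(z))\notin C\cup\{0\}$. By Lemma 11, these arcs and the free arcs form a solution.

In the No case, take any solution. We may assume that it contains all free arcs. Let $I_C$ be the set of non-dummy points all of whose purchased paid arcs end in $C$. If $\pi_C(I_C)$ contained a hyperedge, choosing its preimages in $I_C$ would give a violated test. So $\pi_C(I_C)$ has weight less than $\varepsilon$, and therefore so does $I_C$. A non-dummy point that buys at most $b$ paid arcs lies in some $I_C$. Hence the solution costs at least $(b+1)\big(1-\binom mb\varepsilon\big)$.

The ratio between the two cases is at least

$$(b+1)(a-1-\varepsilon)\Big(1-\frac bm\Big)\Big(1-\binom mb\varepsilon\Big).$$

Choosing first $m$ and then $\varepsilon$ brings this arbitrarily close to $(a-1)(b+1)=\lfloor(k-1)^2/4\rfloor$. □

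The same graph shows the limits of the relaxation. In particular, the large-variable property of [8, 17], on which iterative rounding depends, fails for the residual problems of $f_k$.

**Theorem 3** *(a) For $k\ge2$, the integrality gap of the relaxation for $f_k$, taken as a supremum over instances, is at least $\lfloor k^2/4\rfloor$. Hence it is $\Theta(k^2)$.*

*(b) For $k\ge3$ and $\eta>0$ there is an instance with the following property. After the zero cost arcs are fixed at 1, the residual relaxation has a unique optimum, and all its values lie strictly between 0 and $\eta$.*

**Proof:** Take $N$ points and $m$ colors, with an arc of cost 1 from every point to every color. Include all tests with $|A|=a$ and $|C|=b$, where $a+b=k-1$.

For (a), the value $1/(a(m-b))$ on every paid arc is feasible and costs $Nm/(a(m-b))$. In an integral solution, for each $C$ fewer than $a$ points have all their purchased paid arcs ending in $C$. So the cost is at least $(b+1)\big(N-a\binom mb\big)$. Letting $N$ and then $m$ grow shows that the gap is at least $a(b+1)$. Take $a=\lfloor k/2\rfloor$.

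For (b), take $N=a=1$ and $b=k-2\ge1$. Summing all the constraints shows that the total value is at least $m/(m-b)$, with equality only when all of them are tight. Since $1\le b<m$, equality forces all variables to be equal. So the unique optimum has every value equal to $1/(m-b)$. Take $m$ large. □

Our last result explains why $k$ is fixed in Theorem 1. Its proof adapts the reduction used for the Hall Set problem by Gaspers et al. [9].

**Theorem 4** *Unless FPT = W[1], no algorithm for $f_k$ achieves a finite approximation ratio in time $\psi(k)$ times a fixed polynomial in the input size, for any computable function $\psi$.*

**Proof:** We reduce from deciding whether a graph $K$ has a clique of size $\kappa\ge2$. Let $h=\kappa(\kappa-1)$ and $k=h\kappa+1$. Take a hub as above, with its free arcs to all other vertices. Each vertex of $K$ sends to $r$ exactly $h$ free arcs and $k$ arcs of cost 1. For each edge of $K$ create $2\kappa$ vertices, each with $k$ free arcs to each end of the edge.

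A set $S$ that is deficient for the free arcs avoids the hub. It consists of $i$ vertices of $K$ and $j$ copies of edges spanned by them. Such a set is left by $hi$ free arcs, so it is deficient exactly when $i\le\kappa$ and $j>(h-1)i$.

If $i<\kappa$, then $j\le\kappa i(i-1)\le(h-\kappa)i$. If $i=\kappa$ and the vertices do not form a clique, then $j\le(h-2)\kappa$. A clique allows $j=h\kappa$. So the instance, which is always feasible, has optimum zero exactly when $K$ has no clique of size $\kappa$. Any finite ratio decides this question. □

## 7 Concluding remarks

For fixed $k$, and assuming P ≠ NP, the best polynomial time approximation ratio for the requirement $\min(|S|,k,|V\setminus S|)$ grows as $\Theta(k^2)$. We have not tried to make the constant in Theorem 1 small. It would be interesting to know whether the ratio $(1/4+o(1))k^2$ can be attained.

For general $q$-crossing supermodular functions, the factor $\log(k+1)$ comes only from guessing $S\cap W$ in Lemma 5, and we do not know whether it is needed. For flat functions we also do not know whether the ratio can be bounded in terms of $q$ alone, as it can for $q=0$.

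Finally, replacing each edge by two opposite arcs extends Theorem 1 to undirected graphs, at the loss of a factor of 2. Our lower bounds depend on the directions of the arcs, so the right ratio for $f_k$ in undirected graphs remains open.

## References

[1] A. Belgi and Z. Nutov, Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs, arXiv:2612.09940, 2026.

[2] L. Cai, S. M. Chan, and S. O. Chan, Random separation: a new method for solving fixed-cardinality optimization problems, Proceedings of the 2nd International Workshop on Parameterized and Exact Computation, 2006, pp. 239–250.

[3] J. Cheriyan and L. A. Végh, Approximating minimum-cost $k$-node connected subgraphs via independence-free graphs, SIAM Journal on Computing, 43 (2014), 1342–1362.

[4] I. Dinur, V. Guruswami, S. Khot, and O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM Journal on Computing, 34 (2005), 1129–1146. Also arXiv:cs/0304026.

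[5] A. Frank, Kernel systems of directed graphs, Acta Sci. Math. (Szeged), 41 (1979), 63–76.

[6] A. Frank, Increasing the rooted-connectivity of a digraph by one, Mathematical Programming, 84 (1999), 565–576.

[7] G. Frederickson and J. JáJá, Approximation algorithms for several graph augmentation problems, SIAM Journal on Computing, 10 (1981), 270–283.

[8] H. N. Gabow, On the $L_\infty$-norm of extreme points for crossing supermodular directed network LPs, Mathematical Programming, 110 (2007), 111–144.

[9] S. Gaspers, E. J. Kim, S. Ordyniak, S. Saurabh, and S. Szeider, Don't be strict in local search!, Proceedings of the 26th AAAI Conference on Artificial Intelligence, 2012.

[10] M. X. Goemans, A. Goldberg, S. Plotkin, D. Shmoys, É. Tardos, and D. P. Williamson, Improved approximation algorithms for network design problems, Proceedings of the 5th Annual Symposium on Discrete Algorithms, 1994, pp. 223–232.

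[11] M. Grötschel, L. Lovász, and A. Schrijver, Geometric algorithms and combinatorial optimization, Springer-Verlag, 1988.

[12] M. Hajiaghayi and C. Yun, Breaking long-standing barriers for minimum strongly connected spanning subgraphs, arXiv:2611.35563, 2026.

[13] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica, 21 (2001), 39–60.

[14] S. Khuller and U. Vishkin, Biconnectivity approximations and graph carvings, Journal of the ACM, 41 (1994), 214–235.

[15] N. Kumar, J. J. Nan, and C. Swamy, Tight guarantees for cut-relative survivable network design via a decomposition technique, arXiv:2507.04473, 2025.

[16] C. Liao, Q. Chen, B. Laekhanukit, and Y. Zhang, Almost tight approximation hardness for single-source directed $k$-edge-connectivity, arXiv:2202.13088, 2022.

[17] V. Melkonian and É. Tardos, Algorithms for a network design problem with crossing supermodular demands, Networks, 43 (2004), 256–265.
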